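# WHEN IS THE RANGE OF A GENERIC MAPPING A MANIFOLD WITH BOUNDARY?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a smooth map from a compact $N$-manifold without boundary into $\mathbb R^n$, with $N\ge n\ge2$. The images of its Pareto optima lie on the boundary of its range, and we ask when that boundary is regular. If $N-n\ge n^{2/3}$, the range of a generic $F$ is a Lipschitz domain. If $d=N-n\ge7$ and $n\ge d^{3/2}+15d$, there is a nonempty $C^2$-open set of maps whose ranges are not even topological $n$-manifolds with boundary. The threshold for $N-n$ is therefore $n^{2/3}+O(n^{1/3})$. For $n\le8$ the range of a generic map is a topological manifold with boundary for every $N\ge n$. This fails for $N=n\ge9$.

**Contents.** 0. Introduction. 1. Inward normals to the range. 2. Regularity of the range: many variables. 3. Regularity of the range: at most eight criteria. 4. Irregular ranges: nine criteria. 5. Irregular ranges: the threshold. 6. Conclusion. Appendix A. A special quadratic map. Appendix B. Results quoted.

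## 0. Introduction.

We study the range $\mathcal R_F$ of a smooth map $F:M\to\mathbb R^n$. Throughout, $M$ is a compact $N$-dimensional manifold without boundary, $N\ge n\ge2$, and $d:=N-n$. A property is *generic* if it holds on a residual set of maps in the $C^\infty$ topology.

Dallas [6] proposed to find the Pareto optima of $F$ in two stages. One first locates $\partial\mathcal R_F$ among the singular values, and then examines the direction in which the range lies at each boundary point. The second stage requires the range to lie on one side of a hypersurface. Dallas assumed this and noted that he had no condition on $F$ ensuring it. His tests were confined to $n=2$, and he put the case $n>2$ first among his open problems.

A smooth boundary is too much to expect, since corners persist under perturbation already for $n=2$. The reasonable question is whether the range of a generic map is at least a manifold with boundary. The answer depends on the dimensions.

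* If $d\ge n^{2/3}$, the range of a generic map is a Lipschitz domain (Theorem 2.1).
* If $d\ge7$ and $n\ge d^{3/2}+15d$, there is on every $M$ a nonempty $C^2$-open set of maps whose ranges are not topological $n$-manifolds with boundary (Theorem 5.1).
* If $n\le8$, the range of a generic map is a topological $n$-manifold with boundary for every $N$ (Theorem 3.1). For $N=n\ge9$ this fails on a nonempty $C^2$-open set (Theorem 4.1).

Let $d(n)$ be the least integer such that generic ranges are topological $n$-manifolds with boundary whenever $d\ge d(n)$. Then
$$d(n)=0\iff n\le8,\qquad\qquad d(n)=n^{2/3}+O(n^{1/3}).$$
The same asymptotic formula holds for the Lipschitz property.

The exponent comes from two counts. At a point of corank $c$, inward normals can point in conflicting directions only if the second differential contains a form of rank less than $c^2$. This is likely only when $c$ is at least about $\sqrt d$. Points of corank $c$ appear only when $n$ is at least about $cd$. Most of the work lies in showing that these counts are sharp, even for the topology of the range.

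Earlier work on generic Pareto sets, begun by Smale [17], concerns their stratification [7], [18]; see [11] for a survey. When $N>2n-4$, a generic map has only corank-one singularities. Its range is then locally a union of epigraphs of minimum functions, whose generic singularities were studied in [14]. Thom–Mather theory [8] stratifies a generic range in all dimensions, but does not say whether it is a manifold. We know of no earlier answer to that question when higher coranks occur. The index bound in Lemma 1.2.*i* is a form of a known second-order necessary condition [2]. Lemma 3.2 adapts an argument for quadratic problems with one constraint [15]. The use of topology to study quadratic maps goes back to Agrachev [1]. Star-shapedness of joint numerical ranges in high dimension [10] is a homogeneous relative of Theorem 2.1.

Section 1 gives a second-order test for regularity, which Sections 2 and 3 apply. Sections 4 and 5 contain the counterexamples. Appendix A constructs the quadratic map needed in Section 5, and Appendix B states the results quoted.

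## 1. Inward normals to the range.

**Definitions.** Let $R\subset\mathbb R^n$ be closed. It is a *Lipschitz domain* iff near each boundary point it is, in some linear coordinates, the epigraph of a Lipschitz function.

A unit vector $\lambda$ is a *proximal inward normal* at $y\in R$ iff $\lambda\cdot(y'-y)\ge-C|y'-y|^2$ for some $C$ and all $y'\in R$ near $y$. We write $\mathcal N(R,y)$ for the set of limits of such normals at points tending to $y$. This set is compact, and it is nonempty exactly when $y\in\partial R$. Normals transform as covectors, up to positive factors, under smooth changes of coordinates.

Suppose that $\xi\in M$ is isolated in its fibre, and put $y=F(\xi)$. Let $B$ be a compact neighborhood of $\xi$ containing no other preimage of $y$. The *local range* is $R_\xi:=F(B)$; its germ at $y$ does not depend on $B$. Following [6], the range is *folded at* $\xi$ iff $y\in\partial R_\xi$. We call such a $\xi$ *pointed* iff there is a vector $w$ with $w\cdot\lambda>0$ for all $\lambda\in\mathcal N(R_\xi,y)$.

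The *cokernel* at $\xi$ is $\{\lambda\mid\lambda\cdot \mathrm DF(\xi)=0\}$. Its dimension $c$ is the *corank*, and $\ker \mathrm DF(\xi)$ has dimension $m:=d+c$. For $\lambda$ in the cokernel, $\lambda\cdot Q_\xi$ denotes the restriction of the Hessian of $\lambda\cdot F$ to this kernel. Jets of corank $c$ have codimension $cm$.

**Lemma 1.1.** *For generic $F$, the cokernels at the singular points of any one fibre are linearly independent.*

*Proof.* A minimal dependence has the form $\lambda_1+\dots+\lambda_k=0$, where $2\le k\le n+1$, $\lambda_i\ne0$, and $\lambda_i\cdot \mathrm DF(\xi_i)=0$. For fixed $\lambda_i$, these last equations and $F(\xi_1)=\dots=F(\xi_k)$ are $kN+(k-1)n$ independent conditions on the multijet. Up to a common factor, the $\lambda_i$ depend on $(k-1)n-1$ parameters. The codimension thus exceeds $kN$, and (B.3) applies. □

For such an $F$, a point $y\in\partial\mathcal R_F$ has at most $n$ preimages, because a regular point is mapped to the interior of the range. The range is folded at each preimage, and near $y$ it is the union of the local ranges.

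**Lemma 1.2.** *Let the range be folded at a point $\xi$ of corank $c$.*

*(i.) Each $\lambda\in\mathcal N(R_\xi,F(\xi))$ lies in the cokernel, and $\lambda\cdot Q_\xi$ has negative index at most $c-1$.*

*(ii.) If $\xi$ is not pointed, then $\lambda\cdot Q_\xi$ has rank at most $c^2-1$ for some nonzero $\lambda$ in the cokernel.*

*Proof.* (i). Let $\lambda_k\to\lambda$ be proximal inward normals at $y_k=F(\xi_k)$, where $\xi_k\in B$ and $y_k\to F(\xi)$. Then $\xi_k\to\xi$. The function $\lambda_k\cdot(F-y_k)+C_k|F-y_k|^2$ has a local minimum at $\xi_k$. Hence $\lambda_k\cdot \mathrm DF(\xi_k)=0$, and the Hessian of $\lambda_k\cdot F$ is nonnegative on $\ker \mathrm DF(\xi_k)$. That kernel has dimension at least $d+1$. In the limit, $\lambda\cdot Q_\xi$ is nonnegative on a subspace of dimension $d+1=m-(c-1)$.

(ii). The origin lies in the convex hull of the normals. By Carathéodory's theorem there are positive multiples $\lambda_0,\dots,\lambda_k$ of normals with $k\le c$ and $\sum\lambda_i=0$. By (i), the form $\lambda_0\cdot Q_\xi=-\sum_{i\ge1}\lambda_i\cdot Q_\xi$ has negative index at most $c-1$ and positive index at most $c(c-1)$. □

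**Proposition 1.1.** *Let $F$ be as in Lemma 1.1, and let $y\in\mathcal R_F$. Suppose that the range is folded at every preimage of $y$, and that every preimage is pointed. Then $y\in\partial\mathcal R_F$, and near $y$ the range is the epigraph of a Lipschitz function.*

*Proof.* The cokernels are independent, so a single vector $w$ satisfies $w\cdot\lambda>0$ for all normals at $y$ to all the local ranges. By (B.1), each local range is near $y$ a Lipschitz epigraph in the direction $w$, with $y$ on the graph. Their union is the epigraph of the minimum of these functions. □

**Remark.** Lemmas 1.1 and 1.2 and Proposition 1.1 give a condition on the first two derivatives of $F$ that ensures regularity of its range. They also show that, under this condition, folded pieces cannot fit together to cover a value as they do in [6, Example 6.3].

## 2. Regularity of the range: many variables.

**Theorem 2.1.** *If $(N-n)^3\ge n^2$, the range of a generic map $F:M\to\mathbb R^n$ is a Lipschitz domain.*

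*Proof.* By Lemma 1.2.*ii* and Proposition 1.1, it suffices to avoid, for each $c\ge1$, the 2-jets of corank $c$ for which some $\lambda\cdot Q$ with $\lambda\neq0$ has rank at most $c^2-1$. We show that their codimension exceeds $d^{3/2}+d$, which is at least $N$.

If $c^2>d$, then already $c(d+c)>d^{3/2}+d$.

If $c^2\le d$, put $g:=d-c^2$. The form $\lambda\cdot Q$ has nullity at least $\nu:=g+c+1$. This imposes $\nu(\nu+1)/2$ conditions, and $\lambda$ contributes $c-1$ parameters. The codimension is therefore at least
$$c(d+c)+\tfrac12\nu(\nu+1)-(c-1)=d+cd+gc+\tfrac12g^2+\tfrac12(c^2+g+c+4).$$
On the other hand, $d^{3/2}-cd=dg/(\sqrt d+c)\le g\sqrt d\le gc+\frac12g^2$. □

## 3. Regularity of the range: at most eight criteria.

**Theorem 3.1.** *Let $n\le8$, and let $F$ be generic.*

*(i.) If $N>n$, then $\mathcal R_F$ is a Lipschitz domain.*

*(ii.) If $N=n$, then near each boundary point $\mathcal R_F$ is, in some smooth coordinates, the epigraph of a continuous function.*

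*In both cases $\mathcal R_F$ is a topological $n$-manifold with boundary.*

Corank three has codimension $3(d+3)>N$, so only coranks one and two occur. We use coordinates centered at $\xi$ and $F(\xi)$ in which $F(u,x)=(u,f(u,x))$, with $x\in\mathbb R^m$, $f\in\mathbb R^c$, and $\mathrm Df(0)=0$. Target points are written $(u,v)$.

**Lemma 3.1.** *A point of corank one at which the range is folded is pointed.*

*Proof.* The function $f(0,\cdot)$ has an isolated zero. It cannot take both signs nearby, for then $F(\xi)$ would be interior to $R_\xi$. We may suppose it positive off $0$. By the intermediate-value theorem, the local range is $\{v\ge\min_x f(u,x)\}$, with $x$ in a small closed ball. This is a Lipschitz epigraph. □

**Lemma 3.2.** *Let $F$ be as in Lemma 1.1, and let the range be folded at a point $\xi$ of corank two. If the two components of $Q_\xi$ are nonzero and have no common factor, then $\xi$ is pointed.*

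*Proof.* The convex cone $\{\lambda\mid\lambda\cdot Q_\xi\ge0\}$ contains no line. So it suffices to show that $\lambda\cdot Q_\xi\ge0$ for each normal $\lambda$.

Let $\lambda_k\to\lambda$ be proximal inward normals at $F(u_k,x_k)$, and put $f^k(h):=f(u_k,x_k+h)-f(u_k,x_k)$. Use an orthonormal basis of $\mathbb R^2$ whose second vector points along the $\mathbb R^2$-component of $\lambda_k$. Then $f_2^k\ge-C_k|f^k|^2$ near $0$, and $0$ is not interior to the image of $f^k$. The zero $h=0$ is isolated, by Lemma 1.1. The quadratic parts of $f^k$ converge to a pair $(Q_1,A)$ without common factor, where $A$ is a positive multiple of $\lambda\cdot Q_\xi$.

Let $\nu_k:=\mathrm Df_1^k(0)$, which tends to $0$. If $\nu_k=0$ for infinitely many $k$, then $A\ge0$. Otherwise put $\tau_k:=|\nu_k|$. Along a subsequence,
$$\tau_k^{-2}f^k(\tau_kh)\longrightarrow\big(\nu(h)+Q_1(h),\,A(h)\big)$$
in $C^1$ on compact sets, where $\nu$ is a nonzero linear form. We exclude two cases.

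Suppose that $A$ is indefinite. It is then irreducible or a product of two distinct real linear forms, and its real zeros are Zariski dense in each component of $\{A=0\}$. Some factor of $A$ is not a multiple of $\nu$, and no factor divides $Q_1$. Hence there is an $h$ with $A(h)=0$ at which $\mathrm DA$, $\nu$, and $Q_1$ are all nonzero. The point $-\nu(h)h/Q_1(h)$ is a regular zero of the limit map. Thus $0$ is interior to the image of $f^k$ for large $k$, a contradiction.

Suppose that $A\le0$. The smooth hypersurface germ $\{\nu+Q_1=0\}$ at $0$ is not contained in $\{A=0\}$, since otherwise $\nu$ would divide both $A$ and $Q_1$. So for large $k$, $f_2^k$ is negative somewhere on a connected regular piece of $\{f_1^k=0\}$ through $0$. It is positive on that piece at points near $0$ other than $0$. The intermediate-value theorem, applied on nearby level sets of $f_1^k$, gives the same contradiction. □

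*Proof of Theorem 3.1.i.* For $m\ge3$, the pairs of forms excluded in Lemma 3.2 have codimension $\min\{\frac12m(m+1)-1,\ (m-1)^2\}\ge4$. The corresponding jets have codimension at least $2d+8>N$. Now apply Proposition 1.1. □

For $N=n$ we need a weaker substitute for pointedness. Call a smooth vector field $\eta$ *inward* for $R$ iff $\lambda\cdot\eta(y)\ge0$ for all $\lambda\in\mathcal N(R,y)$ and all $y$ in its domain. Call it *strict at* $y$ iff, in addition, $\lambda\cdot\eta(y)>0$ for some $\lambda\in\mathcal N(R,y)$.

**Lemma 3.3.** *Let $N=n\le8$, let $F$ be generic, and let the range be folded at $\xi$. Then $R_\xi$ has an inward field near $F(\xi)$ that is strict at $F(\xi)$.*

*Proof.* Corank one is covered by Lemma 3.1, so let $c=m=2$. The conclusion is unaffected when the germ is multiplied by an identity map. By (B.4), we may therefore replace $F$ by any stable unfolding of a germ contact equivalent to $f(0,\cdot)$.

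The condition $Q_\xi=0$ has codimension $10$ and does not occur. Choose the target coordinates so that the first component of $Q_\xi$ has the largest possible rank. The splitting lemma, division by the first component, and finite determinacy reduce $f(0,\cdot)$ to
$$\big(x^2+p_0(t),\ q_0(t)+x\,r_0(t)\big),\qquad (x,t)\in\mathbb R^2,$$
with polynomials $p_0,q_0=O(t^2)$ and $r_0=O(t)$. Let $u$ parametrize all polynomial perturbations $p,q,r$ up to some high degree with $p(0)=q(0)=0$. This unfolding is stable. Indeed, modulo the first component every deformation is linear in $x$, and the $x$-derivative of the germ removes the terms linear in $x$ from the first component.

Fix a small interval $I=[-\epsilon,\epsilon]$ for $t$, and put
$$P:=p-v_1,\qquad G:=q-v_2,\qquad \rho:=G^2+Pr^2 .$$
A small $(u,v)$ is in the local range iff $\rho$ vanishes somewhere on $\{t\in I\mid P\le0\}$. Since $\rho\ge0$ wherever $P=0$, the point lies outside the range iff

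(I) $\rho>0$ on $\{P\le0\}$, or (II) $P<0$ and $\rho<0$ on all of $I$.

Only one of these alternatives can occur for small $(u,v)$; it is (II) exactly when $\rho_0:=q_0^2+p_0r_0^2$ is negative at $\epsilon$. Condition (I) is preserved when $v_1$ decreases, and (II) when $v_1$ increases. By (B.2), one of the fields $\pm\partial/\partial v_1$ is inward.

This field is strict if there are arbitrarily small $u$ with the following properties: $(u,0)$ is a boundary point, its only preimage has $(x,t)=0$, and $p'(0)=0$ while $(q'(0),r(0))\ne0$. For the cokernel there is spanned by $\mathrm dv_1$, so one of $\pm\mathrm dv_1$ is a normal. We look for such $u$, using that points outside the range accumulate at $0$.

In case (II) we have $\rho_0<0$ for $t\ne0$, and $r_0$ has constant sign there. Replace $r_0$ by $r_0+\delta$, with $\delta$ of that sign. The only preimage of $v=0$ is still the origin, and (II) holds for $v_1>0$, $v_2=0$.

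In case (I) we have $\rho_0>0$ on $\{p_0\le0\}\setminus\{0\}$. Suppose that a sign can be chosen for $\delta$ so that $\delta t\,q_0(t)>0$ on this set. Replace $q_0$ by $q_0+\delta t$. Again the only preimage is the origin, and (I) holds for $v_1<0$, $v_2=0$.

There remains the subcase of (I) in which $p_0\le0$ and, say, $q_0>0$ on both sides of $0$. If $p_0''(0)=0$, then both components of $Q_\xi$ are multiples of $x^2$, and the sign conditions remove the $t^3$-terms of $p_0$ and $q_0$. This has codimension $4+3+2=9$ and does not occur. So $p_0=-at^2+\cdots$ with $a>0$.

Now $P$ is concave, and each component of $\{P\le0\}$ contains an endpoint of $I$, where $G>0$. Thus (I) says that $G>|r|\sqrt{-P}$ on $\{P\le0\}$, and $\partial/\partial v_2$ is inward. Write $q_0=q_2t^2+\cdots$ and $r_0=r_1t+\cdots$, so that $q_2\ge\sqrt a\,|r_1|$. Replace $q_0$ by $q_0+\delta t^2$ with $\delta>0$, and put $\mu:=(q_2+\delta)/2a$. The only preimage of $v=0$ is the origin, and $\mu f_1+f_2$ has positive-definite Hessian in $(x,t)$ there. Hence $\mu\,\mathrm dv_1+\mathrm dv_2$ is a proximal inward normal, up to scale. Since $\mu$ stays bounded as $\delta\to0$, the field $\partial/\partial v_2$ is strict. □

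*Proof of Theorem 3.1.ii.* Let $y\in\partial\mathcal R_F$. By (B.4), there are coordinates near $y$ in which the local ranges are the inverse images of closed sets $R_i\subset\mathbb R^{n_i}$ under the projections of $\prod\mathbb R^{n_i}$. Each $R_i$ has $0$ on its boundary.

Take the field of Lemma 3.3 on the first factor, with zero components on the others. It is inward for the union. It is also strict at $y$: a proximal normal to $R_1$ gives one to the union when the other coordinates are chosen outside the other $R_i$. A cutoff turns it into a compactly supported inward field for $\mathcal R_F$.

Consider all pairs $(y,\lambda)$, with $\lambda\in\mathcal N(\mathcal R_F,y)$, on which some compactly supported inward field is positive. By Lindelöf's theorem, countably many fields suffice for all these pairs. A rapidly convergent positive combination $\eta$ of them is inward and strict at every boundary point.

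No arc of a trajectory of $\eta$ lies in $\partial\mathcal R_F$. Otherwise a subarc would lie in one stratum of (B.4). There $\eta$ would belong to the image of $\mathrm DF$ at every preimage, so every normal would annihilate it, contrary to strictness.

By (B.2), the range and its interior are forward invariant. So a trajectory through a boundary point passes at that point from the complement to the interior. Nearby trajectories cross exactly once, at a time depending continuously on the trajectory. Flow-box coordinates complete the proof. □

## 4. Irregular ranges: nine criteria.

Both counterexamples come from the following model. Let $Q_s:\mathbb R^m\to\mathbb R^c$ be homogeneous quadratic maps without nonzero zeros. They depend smoothly on $s\in\mathbb R^l$ for $|s|\le3\sigma$, in the maximum norm. We use the same letter for a quadratic map and its symmetric bilinear map. Let $\mathcal L\subset\operatorname{Hom}(\mathbb R^m,\mathbb R^c)$ be a complement to $\{Q_s(a,\cdot)\mid a\in\mathbb R^m\}$ for each $s$. Put
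$$\Phi(s,L,z):=\big(s,\,L,\,Q_s(z)+Lz\big),\qquad L\in\mathcal L,\ z\in\mathbb R^m .$$
The dimensions are $N=l+cm$ and $n=l+(c-1)m+c$. In the target, let
$$\Gamma:=\{(s,0,0)\mid|s|\le2\sigma\},\qquad \Delta_\tau(s,L,v):=(s,\tau L,\tau^2v).$$

**Lemma 4.1.** *Let $K_{\rm out}\ne\emptyset$ and $K_{\rm in}$ be compact subsets of the target, with $|s|\le2\sigma$ on both. Suppose that $K_{\rm out}$ misses the range of $\Phi$ and that each point of $K_{\rm in}$ is the image of a regular point. Let $\delta>0$. Then on every $M$ there is a nonempty $C^2$-open set of maps $F$ with the following properties, in suitable coordinates.*

*(i.) All preimages of a neighborhood of $\Gamma$ lie in a chart, containing the points with $|L|,|z|\le1$, in which $F=(s,L,f(s,L,z))$ and*
$$|f(s,L,z)-Q_s(z)-Lz|\le\delta(|L|+|z|)^2. \tag{4.1}$$

*(ii.) $\Gamma\subset\mathcal R_F$, and for all small $\tau>0$ the set $\Delta_\tau K_{\rm out}$ misses $\mathcal R_F$, while $\Delta_\tau K_{\rm in}\subset\mathcal R_F$.*

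*Proof.* Imbed the box $\{|s|\le3\sigma,\ |L|\le2,\ |z|\le2\}$ in $M$. The image of its boundary misses a convex neighborhood of $\Gamma$. The image of the whole box misses a point of that neighborhood, namely a dilate of a point of $K_{\rm out}$. So the restriction of $\Phi$ to the boundary is null-homotopic in the complement of $\Gamma$. Hence $\Phi$ extends to a smooth map $F_0$ on $M$ with no further preimages of $\Gamma$.

Let $F$ be $C^2$-close to $F_0$. Use its first $n-c$ components as the coordinates $(s,L)$. The linear map $(L,z)\mapsto L+2Q_s(z,\cdot)$ is an isomorphism, so $f_z=0$ has a small smooth solution $(L(s),z(s))$. Translate this solution to $0$, making the same translation of $L$ in the target. Then subtract $f(s,L,0)$ from the target coordinate $v$. For each $s$, the difference in (4.1) now vanishes to first order at $(L,z)=0$ and has small Hessian. This proves (i).

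On $K_{\rm out}\times\mathbb R^m$ we have $|Q_s(z)+Lz-v|\ge\alpha(1+|z|^2)$ for some $\alpha>0$. Also, a regular solution survives uniformly small perturbations, by Brouwer's theorem. Decrease $\delta$ if necessary and apply (4.1) to $\tau^{-2}f(s,\tau L,\tau z)$. This gives (ii). □

**Theorem 4.1.** *If $N=n\ge9$, there is on every $M$ a nonempty $C^2$-open set of maps whose ranges are not topological $n$-manifolds with boundary.*

*Proof.* Let $\mathsf h(\zeta,w):=(|\zeta|^2-|w|^2,\,2\zeta\bar w)$ be the Hopf map $\mathbb C^2\to\mathbb R^3$. Take $m=c=3$ and $l=n-9$. Put $Q_s(z):=\mathsf h(\zeta,t)$ for $z=(\zeta,t)\in\mathbb C\times\mathbb R$. The linear map $L_0z:=(0,-2i\zeta)$ is not of the form $Q_s(a,\cdot)$, so we may choose $\mathcal L$ to contain it. We have
$$Q_s(z)\pm\tau L_0z-\tau^2(1,0)=\mathsf h(\zeta,t\pm i\tau),$$
which has norm $|z|^2+\tau^2$. Apply Lemma 4.1 with $\delta$ small, $K_{\rm in}=\emptyset$, and $K_{\rm out}$ consisting of the two points $(0,\pm L_0,(1,0))$. The origin is then a boundary point of $\mathcal R_F$.

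Suppose that $\mathcal R_F$ is a manifold with boundary. By (B.5), for small $\tau$ the two dilated points are joined by a path outside $\mathcal R_F$ and close to the origin. Parametrize it as $(s,L,v)(\theta)$, $-\tau\le\theta\le\tau$. Then $f(s,L,z)-v$ is a nonvanishing map on the cylinder $\{|z|\le1\}\times[-\tau,\tau]$.

On the boundary of the cylinder, this map differs from $\mathsf h(\zeta,t+i\theta)$ by less than the norm of the latter. On the two ends this follows from (4.1). On the side, both maps are close to the unit vector $Q_s(z)$. So the Hopf map $S^3\to S^2$ would be null-homotopic, which is false. □

**Remark.** In this example the second differential is surjective and has no nonzero zero, yet the range is folded. Thus, for larger $n$, covering by the second differential does not imply covering by the map; compare [6, Theorem 4.1.*ii*].

## 5. Irregular ranges: the threshold.

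**Theorem 5.1.** *Let $d=N-n\ge7$ and $n\ge d^{3/2}+15d$. Then there is on every $M$ a nonempty $C^2$-open set of maps whose ranges are not topological $n$-manifolds with boundary.*

The proof uses a quadratic map with several isolated lines of zeros, each a definite fold, whose normals sum to zero. Put
$$\mathcal V:=\{v\in\mathbb R^{j+1}\mid v_0+\dots+v_j=0\},\qquad \mathcal V_i:=\{v\in\mathcal V\mid v_i=0\}.$$

**Proposition 5.1.** *Let $j\ge7$ be odd, $j\le d<j(j-4)$, and $m=d+j+1$. There are a quadratic map $q=(A_0,\dots,A_j):\mathbb R^m\to\mathcal V$, a quadratic form $S$, and independent vectors $p_0,\dots,p_j$ with the following properties.*

*(a.) $q(p_i)=0$, $A_i(p_i,\cdot)=0$, and $A_i$ is positive-definite on $\ker \mathrm Dq(p_i)/\mathbb Rp_i$.*

*(b.) $\mathrm Dq(p_i)$ maps onto $\mathcal V_i$.*

*(c.) $S(p_i)>0$, and $S<0$ at every zero of $q$ off the lines $\mathbb Rp_i$.*

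*(d.) The regular zeros of $q$ span $\mathbb R^m$.*

*(e.) On $\mathcal L_0:=\{L=(L_0,\dots,L_j)\in\operatorname{Hom}(\mathbb R^m,\mathcal V)\mid L_i(p_i)=0\text{ for all }i\}$, define quadratic forms*
$$h_i(L):=\min\{A_i(\xi)+L_i(\xi)\mid \mathrm Dq(p_i)\xi+Lp_i=0\},\qquad \mathcal H:=\textstyle\sum_i h_i .$$
*Then $\mathcal H$ takes a positive value, and its kernel is $\{q(a,\cdot)\mid a\in\mathbb R^m\}$.*

The proof is in Appendix A.

*Proof of Theorem 5.1.* **Step 1: the model.** Let $j$ be the least odd integer with $j\ge7$ and $j(j-4)>d$. Then $j\le d$ and $j\le4+\sqrt{d+4}$, so
$$n_0:=j(d+j+2)+2\le d^{3/2}+5d+2\sqrt d+10\sqrt{d+4}+30\le d^{3/2}+15d .$$
Choose a quadratic map $g:\mathbb R^m\to\mathcal V$ with $g_i(p_i)>0$ for all $i$. Take $c=j+1$, $l=n-n_0+1$, and $Q_s:=(q+s_1g,\,S)$. By (c), $Q_s$ has no nonzero zero for small $s$. By (a), the map $a\mapsto q(a,\cdot)$ is injective.

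Using (e), split
$$\operatorname{Hom}(\mathbb R^m,\mathcal V)=\{q(a,\cdot)\}\oplus\mathcal L_+\oplus\mathcal L_-\oplus\mathcal L_1,$$
where the first three summands make up $\mathcal L_0$ and $\pm\mathcal H$ is positive-definite on $\mathcal L_\pm$. Then $k:=\dim\mathcal L_+\ge1$. Let $\mathcal L$ consist of the pairs $(L,\mu)$, where $L=L^++L^-+L^1$ and $\mu$ is any linear form on $\mathbb R^m$. The model has dimensions $N$ and $n$.

Write target points as $(s,L,\mu,-y,b)$, with $y\in\mathcal V$ and $b\in\mathbb R$. A point with $b=1$ is in the range of $\Phi$ iff the system
$$q(z)+s_1g(z)+Lz+y=0,\qquad S(z)+\mu(z)=1 \tag{5.1}$$
has a solution.

By (d), there is a $\Lambda$ such that, whenever $|\mu|=\Lambda$, some regular zero $z$ of $q$ satisfies $\mu(z)^2+4S(z)>0$. A multiple of this $z$ is a regular solution of (5.1) for $(s_1,L,y)=0$. So (5.1) has a regular solution whenever $|\mu|=\Lambda$ and $(s_1,L,y)$ is small.

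**Step 2: the folds.** Let $|\mu|\le\Lambda$. The equation $S(p_i)r^2+\mu(p_i)r=1$ has two simple roots of opposite signs; let $r$ be either one. Split $\mathcal V$ as the sum of $\mathcal V_i$ and a line. For small $(s_1,L,y)$, the $\mathcal V_i$-part of the first equation in (5.1) and the second equation define a $(d+1)$-manifold near $rp_i$, by (b). On it, the $i$th component of $q+s_1g+Lz+y$ has a nondegenerate minimum, by (a). Call the minimum value $\varphi_{i,r}$; it is a smooth function of the parameters.

If $\varphi_{i,r}<0$, then (5.1) has a regular solution. If $\varphi_{i,r}>0$, it has no solution near $rp_i$.

Put $E:=|s_1|+|y|+|L^1|+|L^++L^-|^2$. Uniformly in $\mu$,
$$\varphi_{i,r}=y_i+rL_i(p_i)+s_1r^2g_i(p_i)+h_i(L^++L^-)+o(E). \tag{5.2}$$
Indeed, since $A_i(p_i,\cdot)=0$, the linear terms are just the variation of the objective at $rp_i$. For the quadratic term, take $s_1=0$, $y=0$, $L\in\mathcal L_0$, and put $z=rp_i+\xi$. The objective is then $A_i(\xi)+L_i(\xi)$. To first order the constraint is $\mathrm Dq(p_i)\xi+Lp_i=0$. The second equation only fixes the multiple of $p_i$ in $\xi$, which does not affect the objective.

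**Step 3: a wall and a disc.** We claim that, for small $E>0$ with $s_1\le0$ and $L^+=0$, some $\varphi_{i,r}$ is negative.

Suppose that all are nonnegative. For each $i$, take the convex combination of the two expansions (5.2) that eliminates $L_i(p_i)$, and then sum over $i$. Since $\sum y_i=0$, we get $\mathcal H(L^-)+\kappa s_1\ge-o(E)$, where $\kappa$ is bounded below by a positive constant. So $|L^-|^2+|s_1|=o(E)$. Then (5.2) gives $y_i+rL_i(p_i)\ge-o(E)$ for both roots. Hence $y_i\ge-o(E)$ for all $i$, so $y=o(E)$, and then $L_i(p_i)=o(E)$. Thus $L^1=o(E)$, and $E=o(E)$, a contradiction.

For a small $\eta>0$, define in the coordinates other than $s$ the *wall*
$$W:=\{\,b=1,\ L^+=0,\ |(L^-,L^1,y)|\le\eta,\ |\mu|\le\Lambda\,\}.$$
The claim, Step 1, and compactness show that for all small $\sigma>0$ the system (5.1) has a regular solution at every point of
$$K_{\rm in}:=\big(\partial W\times\{|s|\le2\sigma\}\big)\cup\big(W\times\{|s|\le2\sigma,\ s_1=-\sigma\}\big).$$

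For a small $\eta'>0$, define the $k$-dimensional *disc*
$$D:=\Big\{\,b=1,\ \mu=0,\ L=L^+,\ |L^+|\le\eta',\ y_i=\tfrac1{j+1}\mathcal H(L^+)-h_i(L^+)\,\Big\}.$$
On it, (5.2) reads
$$\varphi_{i,r}=\tfrac1{j+1}\mathcal H(L^+)+s_1r^2g_i(p_i)+o(|s_1|+|L^+|^2).$$
At the center of $D$, with $s_1=0$, the only solutions of (5.1) are the points $rp_i$, by (c). For nearby parameters all solutions are close to these points, because $Q_s$ is proper. So for small $\eta'$, and then small $\sigma$, there is no solution at any point of
$$K_{\rm out}:=\big(\partial D\times\{|s|\le2\sigma\}\big)\cup\big(D\times\{|s|\le2\sigma,\ s_1=\sigma\}\big).$$

**Step 4: the contradiction.** Let $F$ be one of the maps supplied by Lemma 4.1, and write $R=\mathcal R_F$. Let $\mathcal O$ be the part of a thin open neighborhood of $\Gamma$ on which $|s|<2\sigma$. Let $W^*$ be the part in $\mathcal O$ of the union of all dilates of
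$$(W\setminus\partial W)\times\{|s|<2\sigma,\ s_1>-\sigma\}.$$
It is an open subset of the linear space $\{L^+=0\}$. Its frontier in $\mathcal O$ consists of points of $\Gamma$ and dilates of points of $K_{\rm in}$, so it lies in $R$. Therefore $W^*\setminus R$ is a closed submanifold of codimension $k$ in $\mathcal O\setminus R$. Its mod 2 intersection number with any $k$-cycle bounding in $\mathcal O\setminus R$ is zero.

From now on take $s_2=\dots=s_l=0$. Let $\Gamma'\subset\Gamma$ be the arc $-\frac32\sigma\le s_1\le\sigma$. Since $k\ge1$, dilates of $K_{\rm out}$ accumulate at each point of $\Gamma'$, so $\Gamma'\subset\partial R$.

Suppose that $R$ is a manifold with boundary. By (B.5), choose an open $O\subset\mathcal O$ containing $\Gamma'$, and an open $O'\subset O\cap\{s_1<-\sigma\}$ containing the left endpoint of $\Gamma'$, such that
$$H_*(O,O\setminus R)=H_*(O',O'\setminus R)=0 .$$
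For small $\tau$, the solid cylinder $\Delta_\tau\big(D\times[-\frac32\sigma,\sigma]\big)$ lies in $O$, and its left end $D_-$ lies in $O'$. Its side $Z$ and its right end $D_+$ miss $R$.

The disc $D_-$ is a relative cycle of $(O',O'\setminus R)$. It therefore differs by a boundary in $O'$ from a chain $C$ in $O'\setminus R$. The cycle $C+Z+D_+$ lies in $O\setminus R$ and bounds in $O$. Hence it bounds in $O\setminus R$.

But $C$ misses $W^*$ because $s_1<-\sigma$ on it, and $Z$ misses $W^*$ because $L^+\ne0$ on it. The disc $D_+$ meets $W^*$ transversally, at its center only. The intersection number is $1$, a contradiction. □

## 6. Conclusion.

The range of a generic map lies on one side of a hypersurface when $n\le8$, and also when $N-n\ge n^{2/3}$. The first bound is exact, and the second is exact up to a term of order $n^{1/3}$. Beyond these bounds, a search for Pareto optima must allow for boundary points at which the range has no single side, and small perturbations need not remove them. Several questions remain.

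(1.) We have not found $d(n)$ exactly for $n\ge9$. Our counterexamples also do not treat $1\le N-n\le6$.

(2.) The Lipschitz and topological thresholds agree asymptotically. We do not know whether they coincide for all large $n$.

(3.) Domains with boundary or corners, the second case considered in [6], are not treated here.

## Appendix A. A special quadratic map.

We prove Proposition 5.1. Write $\mathbb R^m=\mathbb R^{j+1}\times\mathbb R^d$, with coordinates $(t_0,\dots,t_j,x)$. Let $p_i$ be the $i$th basis vector of the first factor. Let $\mathcal Q$ be the linear space of quadratic maps into $\mathcal V$ that satisfy $q(p_i)=0$ and $A_i(p_i,\cdot)=0$ for all $i$.

**Step 1: the variables $t$.** Sums over $a$ in this step run from $1$ to $j$. For $1\le l\le j$ put
$$G_l(t):=\sum_a(a-l)^2t_a^2-\Big(\sum_a(a-l)t_a\Big)^2,\qquad B_l:=G_l+t_0(t_{l+1}-t_{l+2}),$$
where $l+1$ and $l+2$ are read cyclically in $\{1,\dots,j\}$. Put $B_0:=-\sum_{l\ge1}B_l=-\sum_{l\ge1}G_l$. No $B_l$ contains a square or involves $t_l$, so $B\in\mathcal Q$.

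We check (a) for $B$ on $\mathbb R^{j+1}$. For $i,l\ge1$, the $l$th component of $\mathrm DB(p_i)\tau$ is
$$-2(i-l)\sum_{a\ne i}(a-l)\tau_a+\tau_0c_l,$$
where exactly two of the numbers $c_l$ are nonzero. The first term is a quadratic polynomial in $l$, and $c_l$ is not. So the kernel is given by the three equations
$$\tau_0=0,\qquad\sum_{a\ne i}\tau_a=0,\qquad\sum_{a\ne i}a\tau_a=0 .$$
On it, $B_i=\sum_a(a-i)^2\tau_a^2$, which is positive modulo $p_i$. The kernel of $\mathrm DB(p_0)$ is spanned by $p_0$ and $(0,1,\dots,1)$. At the latter vector, $B_0=j(j-2)\sum_a\big(a-\frac{j+1}2\big)^2>0$.

Next we examine the zeros of $B$. If $t_0=0$, the polynomial $l\mapsto G_l(t)$ vanishes identically. When $\sum_a t_a=0$, its leading coefficient gives $t=0$. Otherwise choose a real $l$ with $\sum_a(a-l)t_a=0$; this shows that $t$ lies on a coordinate axis.

If $t_0\ne0$, then $t_{l+1}-t_{l+2}$ is a quadratic polynomial in $l$. So $t_2,\dots,t_j,t_1$ are consecutive values of a polynomial of degree at most three, and their fourth differences vanish. Hence the form
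$$\Omega:=(t_2-4t_3+6t_4-4t_5+t_6)^2-(t_2^2+16t_3^2+36t_4^2+16t_5^2+t_6^2)$$
is negative at every zero of $B$ off the axes. It vanishes on the axes.

**Step 2: the variables $x$.** Split $x=(x_1,\dots,x_j)$ into blocks whose dimensions lie between $1$ and $j-4$. Choose injective linear maps $I_i$ from the $i$th block into $\mathcal V_i$ whose images meet that of $\mathrm DB(p_i)$ only in $0$. This is possible because $\mathrm DB(p_i)$ has rank at most $3$. Put
$$Y_0:=|x|^2,\qquad Y_i:=|x|^2-(j+1)|x_i|^2,\qquad q:=B(t)+Y(x)+\epsilon\sum_{i=1}^jt_iI_ix_i .$$
Then $q\in\mathcal Q$. For $\epsilon\ne0$, the kernel of $\mathrm Dq(p_i)$ is $\ker \mathrm DB(p_i)\times\{x_i=0\}$, with no condition on $x$ when $i=0$. On it, $A_i=B_i+|x|^2+O(\epsilon)$. So (a) holds for small $\epsilon\ne0$.

For (d), note that $B_l(t)>0$ for all $l\ge1$ when $t$ is near $p_1-2p_2+p_3$. For each such $t$, the points with
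$$(j+1)|x_l|^2=B_l(t)-B_0(t),\qquad 1\le l\le j,$$
are regular zeros of $B+Y$. These points span $\mathbb R^m$. A finite spanning set of regular zeros persists under perturbation. So (d) holds for small $\epsilon$, and it is an open condition. Fix such an $\epsilon$.

The lines $\mathbb Rp_i$ are isolated in the zero set of $q$, and uniformly so for nearby maps in $\mathcal Q$. Otherwise there would be maps $q_k\to q$ with zeros $p_i+\epsilon_k\xi_k$, where $0<\epsilon_k\to0$ and the $\xi_k$ are unit vectors orthogonal to $p_i$. A limit $\xi$ would satisfy $\mathrm Dq(p_i)\xi=0$ and $A_i(\xi)=0$, contrary to (a).

So the remaining unit zeros of $q$ form a compact set. On its part with $x=0$ we have $\Omega<0$. Hence $S:=\Omega-C|x|^2+\gamma|t|^2$ satisfies (c) for large $C$ and small $\gamma>0$. Properties (a), (c), and (d) all persist under small perturbations of $q$ in $\mathcal Q$.

**Step 3: properties (b) and (e).** For each $i$, condition (b) holds for the element $t_iIx$ of $\mathcal Q$, where $I$ maps $\mathbb R^d$ onto $\mathcal V_i$. So (b) holds outside a proper algebraic subset of $\mathcal Q$. Perturb $q$ to satisfy it.

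Since $d<j(j-4)$, Step 2 can be carried out with one more variable in some block, using the same $\epsilon$. So the perturbed $q$ is the restriction of a map $\hat q$ on $\mathbb R^{m+1}$ that satisfies (a). Let $e$ be the new basis vector, and let $L$ be the restriction of $2\hat q(e,\cdot)$. Then $L\in\mathcal L_0$, and (a) for $\hat q$ gives $h_i(L)+\hat q_i(e)>0$. Summing over $i$, we get $\mathcal H(L)>0$. This too persists under small perturbations.

Replacing $L$ by $L+2q(a,\cdot)$ translates each minimizer in (e) by $-a$. It changes $h_i$ by $-A_i(a)-L_i(a)$, and these changes sum to zero. So the maps $q(a,\cdot)$ lie in the kernel of $\mathcal H$.

Conversely, let $L$ be in the kernel. Let $\xi_i$ be minimizers, with Lagrange multipliers $\theta_{ik}$:
$$\mathrm Dq(p_i)\xi_i+Lp_i=0,\qquad L_i+2A_i(\xi_i,\cdot)+2\sum_k\theta_{ik}A_k(p_i,\cdot)=0. \tag{A.1}$$
The derivative of $\mathcal H$ at $L$ in a direction $L'$ is $\sum_lL'_l\big(\xi_l+\sum_a\theta_{al}p_a\big)$. It vanishes whenever $\sum_l L_l'=0$ and $L_l'(p_l)=0$ for all $l$. Hence the vectors $\xi_l+\sum_a\theta_{al}p_a$ are congruent, modulo $p_l$, to one vector independent of $l$. After a translation as above, and after adding multiples of $p_l$ to $\xi_l$, we may assume that
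$$\xi_l=-\sum_a\theta_{al}p_a .$$

Put $\beta^l_{ab}:=A_l(p_a,p_b)$. Eliminating $L_l(p_i)$ from (A.1) gives, for all $i$ and $l$,
$$\sum_a\beta^l_{ia}(\theta_{al}-\theta_{ai})=\sum_k\beta^k_{li}\,\theta_{lk}. \tag{A.2}$$
The diagonal entries of $\theta$ do not occur in this system. Call $\theta$ *trivial* if $\theta_{al}=c_a$ for all $l\ne a$, with some constants $c_a$. A trivial $\theta$ always solves (A.2).

For one choice of $\beta$ there are no other solutions. Since $j+1$ is even, we can pair the indices, $i\leftrightarrow i'$. Let $\beta^l_{ab}$ be nonzero exactly when $b=a'$ and $l\notin\{a,b\}$, subject to $\sum_l\beta^l_{ab}=0$. Such a $\beta$ comes from an element of $\mathcal Q$. For $l\notin\{i,i'\}$, equation (A.2) becomes $\theta_{i'l}=\theta_{i'i}$, so $\theta$ is trivial.

The system is linear, so it has only trivial solutions for every $q$ outside a proper algebraic subset of $\mathcal Q$. Perturb $q$ once more to arrange this. For trivial $\theta$, the vectors $\xi_l$ are congruent modulo $p_l$ to $a_*:=-\sum_a c_ap_a$, and the sum over $k$ in (A.1) vanishes. Thus $L=-2q(a_*,\cdot)$, which proves (e). □

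## Appendix B. Results quoted.

**(B.1)** (Rockafellar [16].) Let $R$ be closed and $y\in\partial R$. If $w\cdot\lambda>0$ for all $\lambda\in\mathcal N(R,y)$, then near $y$ the set $R$ is the epigraph, in the direction $w$, of a Lipschitz function.

**(B.2)** (Bony [3], Brezis [4].) A closed set is locally forward invariant under a smooth vector field iff the field has nonnegative inner product with every proximal inward normal.

**(B.3)** (Multijet transversality [9].) The $k$-fold jet extension of a generic map avoids a given countable union of submanifolds of codimension greater than $kN$.

**(B.4)** (Mather [12], [13]; see also [8].) For $N=n\le8$, a generic map is stable. Stable germs that unfold contact-equivalent germs become smoothly equivalent after multiplication by identity maps. A stable multigerm has target coordinates $\prod\mathbb R^{n_i}$ in which the $i$th branch is the product of a stable germ with target $\mathbb R^{n_i}$ and the identity of the other factors. The target of a stable map on $M$ has a finite stratification such that the tangent space to the stratum at $y$ lies in the image of $\mathrm DF(\xi)$ for each preimage $\xi$ of $y$.

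**(B.5)** Let $R\subset\mathbb R^n$ be closed and a topological $n$-manifold with boundary, and let $K\subset\partial R$ be compact. Then every neighborhood of $K$ contains an open $O\supset K$ with $H_*(O,O\setminus R;\mathbb Z/2)=0$.

Indeed, $\partial R$ is the manifold boundary, by invariance of domain, and it has a collar [5]. So we can arrange that $O\cap R\cong O_0\times[0,1)$, with $O_0$ open in $\partial R$. This product has no cohomology with compact supports, and Alexander duality gives the assertion.
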